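# Learning convex bodies under uniform distribution: the optimal number of examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kern proved that convex bodies in a bounded region of $\mathbb R^d$ are PAC-learnable when the positive examples are uniform and the negative ones are arbitrary. We determine the worst-case number of examples, up to a factor $C^d$. If the density of the negative examples is at most $\kappa$ times the uniform density, $1\le\kappa\le\infty$, this number is $(\Theta(\Lambda)/\varepsilon)^{(d+1)/2}$, where $\Lambda=\min\{d,\log(\kappa/\varepsilon)\}$. The learner need not know $\kappa$. The cases $\kappa=\infty$ and $\kappa=1$ answer the two questions left open by Kern.

*Keywords:* Learning by example, convex bodies, uniform distribution, sample complexity

## 1. Introduction

Let $R\subseteq\mathbb R^d$, $d\ge2$, be a known convex body (every bounded region lies in one), and write $|A|=\operatorname{vol}(A)/\operatorname{vol}(R)$. We use Valiant's model [16] in the form considered by Kern [8]. The target is an unknown convex body $K\subsetneq R$. The learner may request independent *positive examples* from the uniform distribution $D^+$ on $K$, and *negative examples* from an unknown distribution $D^-$ on $R\setminus K$. With probability at least $1-\delta$ it should find a measurable set $H\subseteq R$ that is *$\varepsilon$-good*, meaning that

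$$D^+(K\setminus H)\le\varepsilon\qquad\text{and}\qquad D^-(H\setminus K)\le\varepsilon .$$

Extending work of Baum [1], Kern showed that the convex hull of $(d/\varepsilon)^{O(d)}\log(2/\delta)$ positive examples achieves this. He left open whether every algorithm needs exponentially many examples, and singled out the case where $R$ is a ball and $D^-$ is uniform too.

We treat both questions together. Let $\kappa\in[1,\infty]$ be the least number such that

$$D^-(A)\le\kappa\,\frac{|A|}{|R\setminus K|}\qquad\text{for all measurable }A,$$

with $\kappa=\infty$ if there is none. This parameter is familiar from smoothed analysis [7]. In Section 2 we give an algorithm that works for every $D^-$, is not told $\kappa$, and uses

$$\left(\frac{C\min\{d,\log(\kappa/\varepsilon)\}}{\varepsilon}\right)^{(d+1)/2}\log\frac2\delta$$

examples. Throughout, $C$ and $c$ denote positive absolute constants. If $H$ must be convex, as in [8], the bound holds with $\kappa/|K|$ in place of $\kappa$.

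In Section 3 we prove a matching lower bound for every $\kappa$ and every algorithm. In particular, for small fixed $\varepsilon$ the answer is $d^{d/2}2^{\pm O(d)}$ for arbitrary $D^-$, and $2^{\Theta(d)}$ for uniform $D^-$.

The best earlier upper bound we know is $(Cd/\varepsilon)^{(d+1)/2}$, for the convex hull. It follows from Groemer's theorem [6]; see Brunel [3] for deviation inequalities and further references. The closest lower bounds concern approximation in relative symmetric difference, without random negative examples. There, Goyal and Rademacher [5] obtained $2^{\Omega(\sqrt{d/\varepsilon})}$ for $8/d\le\varepsilon\le1/8$, and Kur, Dagan and Rakhlin [11] obtained $(c/\varepsilon)^{(d+1)/2}$.

Klivans, O'Donnell and Servedio [9] learn convex sets in Gaussian space by means of a noise operator with few large eigenvalues. We construct a substitute for this operator in an arbitrary convex body, using random chords.

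## 2. The main result

Let $B$ be the unit ball. We first record the known estimate for the convex hull, including its dependence on $d$.

**Lemma 2.1.** *The convex hull of $n$ uniform points of $K$ misses an expected fraction of at most $Cd\,n^{-2/(d+1)}$ of $K$.*

**Proof.** By [6], this fraction is largest for $K=B$. If $\|x\|=1-u$, the set $B\cap(2x-B)$ is symmetric about $x$. It contains a double cone of radius $\sqrt u$ and half-height $u$, whose relative volume is at least $u^{(d+1)/2}/d$. By Wendel's formula [17], the hull of $j\ge1$ uniform points of this set misses $x$ with probability

$$2^{1-j}\sum_{i<d}\binom{j-1}{i}\le2^d(3/4)^j.$$

Hence $x$ is missed with probability at most $2^d\exp(-nu^{(d+1)/2}/(4d))$. For $u\ge u_0:=(8d^2/n)^{2/(d+1)}$ this is at most $e^{-u/u_0}$. For uniform $x$, the density of $u$ is at most $d$, so the expected fraction is at most $2du_0$. □

Our construction of chords needs a one-dimensional estimate. Let $g$ be the density of the normal distribution $N(0,s^2)$.

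**Definition.** A kernel $k(p,q)$ on $\mathbb R^2$ is *monotone* if it vanishes outside an open set $O$ and equals $\phi\cdot g(\theta)$ on $O$, where $\phi\ge0$ is measurable, $\theta$ is $C^1$, and

1. $\theta(\tilde p,\tilde q)<\theta(p,q)$ for distinct points of $O$ with $\tilde p\ge p$ and $\tilde q\le q$;
2. $\phi^2\le\alpha\beta$, where $\alpha=-\partial_p\theta$ and $\beta=\partial_q\theta$;
3. $\iint_O\phi^2g(\theta)\,dp\,dq\le16$.

The transpose of a monotone kernel is monotone: use $-\theta(q,p)$. The next proof is a continuous relative of Erdős's antichain argument [4].

**Lemma 2.2.** *If $k_1,\dots,k_n$ are monotone kernels, $n\ge2$, and $p_{n+1}=p_1$, then*

$$\int\prod_{j=1}^nk_j(p_j,p_{j+1})\,dp_1\cdots dp_n\le\frac7{s\sqrt{n-1}}.$$

**Proof.** Evaluate $\phi_j,\theta_j,\alpha_j,\beta_j$ at $(p_j,p_{j+1})$. For $l\ne i$ put

$$\Delta_{li}=\phi_l^2\prod_{l<j<i}\beta_j\prod_{i<j<l}\alpha_j,$$

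where the ranges are read cyclically. By condition 2, $\Delta_{li}\Delta_{il}\ge\prod_j\phi_j^2$. Therefore

$$\prod_j\phi_j\le\frac1{n(n-1)}\sum_l\sum_{i\ne l}\Delta_{li}.\tag{1}$$

Consider $l=n$ and fix $p_1,p_n$. On the open set where it is defined, the map

$$\Theta:(p_2,\dots,p_{n-1},\tau)\mapsto(\theta_1+\tau,\dots,\theta_{n-1}+\tau)$$

is injective. Indeed, suppose that $(p,\tau)$ and $(\tilde p,\tilde\tau)$ have the same image, with $\tau\ge\tilde\tau$. Then $\tilde\theta_j\ge\theta_j$ for all $j<n$. By condition 1, $\tilde p_j\ge p_j$ implies $\tilde p_{j+1}\ge p_{j+1}$, and strict inequality is passed on as well. Since both ends are fixed, $\tilde p=p$.

Expansion along the last column shows that $\Theta$ has Jacobian

$$J=\sum_{i<n}\ \prod_{j<i}\beta_j\prod_{i<j<n}\alpha_j.$$

The density $G(\theta)=\prod_{j<n}g(\theta_j)$ is rotation invariant, so

$$G(\theta)\le\frac{\sqrt{n-1}}{s\sqrt{2\pi}}\int G(\theta_1+\tau,\dots,\theta_{n-1}+\tau)\,d\tau.$$

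Changing variables by $\Theta$, we obtain

$$\int JG\,dp_2\cdots dp_{n-1}\le\frac{\sqrt{n-1}}{s\sqrt{2\pi}}.$$

Now multiply by $\phi_n^2g(\theta_n)$ and integrate over $p_1,p_n$, which contributes a factor of at most $16$. The same bound holds for every $l$, and (1) gives the claim. □

Given a chord $[x_0,x_4]$, let $x_1,x_2,x_3$ be the points that divide it, in this order, into four equal parts.

**Lemma 2.3.** *Let $\mu$ be the uniform distribution on a convex body $Q\subseteq\mathbb R^d$, and let $t>0$, $\ell\ge1$. There is a measure $\Gamma$ on pairs $(x_0,x_4)\in Q^2$, invariant under their exchange, with the following properties.*

(a) *$\Gamma(x_2\in A)\le\mu(A)$ for all measurable $A$.*

(b) *$\Gamma(x_0,x_4\in A)\ge e^{-10t}\mu(A)^4-4e^{-\ell}$ for all measurable $A$.*

(c) *For $0\le i<j\le4$, the formula $\langle Tf,f'\rangle=\int f(x_i)f'(x_j)\,d\Gamma$ defines an operator $T$ on $L^2(\mu)$ of norm at most $e^\ell$. The number of its singular values exceeding $e^{-\ell}$ is at most*

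$$N:=e^{4(d+\ell)}(49\ell/t)^{d/2}.$$

**Proof.** Scale $Q$ to volume $1$. On $U=(0,1)^d$ put $\psi(z)=\prod_k\sqrt2\sin(\pi z_k)$. Let $\Phi:U\to\operatorname{int}Q$ be Knothe's map [10], which carries $\psi^2dz$ to $\mu$ by matching conditional quantiles, one coordinate at a time. Thus $\Phi_k$ depends only on $z_1,\dots,z_k$. The conditional densities are continuous and positive inside their supporting intervals. Hence $\Phi_k$ is $C^1$ in $z_k$, with derivative $a_k(z)>0$, and $\prod_ka_k=\psi^2$.

For $z,\bar z\in U$ we mark values at $\bar z$ by a bar. For $0\le r\le1$ put

$$y_r=(1-r)\Phi+r\bar\Phi,\qquad J_r=\prod_k\big((1-r)a_k+r\bar a_k\big).$$

With $s^2=t/d$, also put

$$W=\frac{\psi\bar\psi}{J_{1/2}}=\prod_k\frac{2\sqrt{a_k\bar a_k}}{a_k+\bar a_k}\le1,\qquad G=\prod_kg(\bar z_k-z_k).$$

For fixed $\bar z-z$, the map $z\mapsto y_r$ is triangular, strictly increasing in the diagonal variables, and has Jacobian $J_r$. So for $f\ge0$,

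$$\iint f(y_r)J_rG\,dz\,d\bar z\le\int f\,d\mu.\tag{2}$$

Let $d\Gamma_0=\psi\bar\psi G\,dz\,d\bar z$ and $\mathcal E=\{e^{-\ell}\le\psi/\bar\psi\le e^\ell\}$. We set $x_i=y_{i/4}$ and define

$$d\Gamma=1_{\mathcal E}W\,d\Gamma_0.$$

This measure is symmetric. Since $\psi\bar\psi W\le J_{1/2}$, property (a) follows from (2).

For (b), let $Y=\{x_0,x_4\in A\}$ and $f=\psi\cdot(1_A\circ\Phi)$. The kernel $G$ dominates the transition kernel at time $s^2$ of Brownian motion killed on leaving $U$. The latter is positive semidefinite and has the unit eigenfunction $\psi$, with eigenvalue $e^{-\pi^2t/2}$. Hence

$$\Gamma_0(Y)\ge e^{-5t}\langle f,\psi\rangle^2=e^{-5t}\mu(A)^2.$$

Outside $\mathcal E$ we have $\psi\bar\psi\le e^{-\ell}(\psi^2+\bar\psi^2)$, so $\Gamma_0(\mathcal E^c)\le2e^{-\ell}$. Also, $\int W^{-1}d\Gamma_0\le1$ by (2). Cauchy–Schwarz now gives $\Gamma(Y)\ge\Gamma_0(Y\cap\mathcal E)^2$, and (b) follows.

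For (c), put $r=i/4$ and $r'=j/4$, and define $S$ by

$$\langle Sf,f'\rangle=\iint f(y_r)f'(y_{r'})\sqrt{J_rJ_{r'}}\,WG\,dz\,d\bar z.$$

By (2) and Cauchy–Schwarz, $\|S\|\le1$. On $\mathcal E$ we have $J_r\ge\psi^{2-2r}\bar\psi^{2r}\ge e^{-\ell}\psi\bar\psi$, and likewise for $r'$. So the kernel of $T$ lies between $0$ and $e^\ell$ times that of $S$. In particular $\|T\|\le e^\ell$.

Substitute $p=y_r$ and $q=y_{r'}$, that is,

$$\Phi=\frac{r'p-rq}{r'-r},\qquad\bar\Phi=\frac{(1-r)q-(1-r')p}{r'-r}.\tag{3}$$

The kernel of $S$ becomes a product $\prod_kS_k$, where $S_k$ depends only on the first $k$ coordinates of $p$ and $q$. It is zero if these do not come from a pair $z,\bar z$.

Fix the first $k-1$ coordinates, and write $a=a_k$, $\bar a=\bar a_k$ and $\theta=\bar z_k-z_k$. As a function of $(p_k,q_k)$, $\theta$ satisfies condition 1 by (3), and

$$\alpha=\omega\big((1-r')a+r'\bar a\big),\qquad\beta=\omega\big((1-r)a+r\bar a\big),\qquad\omega:=\frac1{(r'-r)a\bar a}.$$

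Here $dz_k\,d\bar z_k=\omega\,dp_k\,dq_k$. Consequently $S_k=\phi\,g(\theta)$, with

$$\phi^2=\frac{4a\bar a}{(a+\bar a)^2}\,\alpha\beta\le\min\{\alpha\beta,\,16\omega\}.$$

Thus $S_k$ is a monotone kernel in $(p_k,q_k)$.

The trace of $(S^*S)^m$ is the integral of a cyclic product of $2m$ kernels, alternately that of $S$ and its transpose. Integrate out the last coordinate of all $2m$ points, then the one before, and so on. By Lemma 2.2, each step contributes at most $7/(s\sqrt m)$. Comparing kernels, we get

$$\operatorname{tr}(T^*T)^m\le e^{2m\ell}\left(\frac{49d}{tm}\right)^{d/2}.$$

Each singular value above $e^{-\ell}$ contributes at least $e^{-2m\ell}$. The choice $m=\lceil d/\ell\rceil$ proves (c). □

The following observation will turn approximations into convex ones.

**Lemma 2.4.** *Let $Z\subseteq R$ be measurable, and suppose that $|Z\setminus K|\le\zeta$ for all members $K$ of a family of convex bodies. For every $\xi>0$ there is a compact convex $H\subseteq R$ such that $|Z\setminus H|\le\zeta/\xi$, and $|H\setminus K|\le\xi$ for all members $K$.*

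**Proof.** Start with $H=R$. While some member has $|H\setminus K|>\xi$, replace $H$ by $H\cap K$. This happens at most $1/\xi$ times. □

Up to the end of Proposition 2.6, we assume that

$$0<\varepsilon\le10^{-3},\qquad\log(1/\varepsilon)\le L\le d.\tag{4}$$

As in [8], we use the Löwner–John theorem: every convex body lies between an ellipsoid and its concentric $d$-fold enlargement. After an affine map, $B\subseteq R\subseteq dB$. A convex body $K\subseteq R$ with $|K|\ge e^{-5d}$ then has width at least $e^{-5d}d^{-d}$. By the same theorem it contains a ball $o_K+\rho B$, where $\rho=e^{-5d}d^{-d}/(2d)$.

**Lemma 2.5.** *Let $v\ge e^{-5d}$, and let $\mathcal F$ be a nonempty finite family of convex bodies $K\subseteq R$ with $v\le|K|\le2v$. There is a set $H\subseteq R$ such that*

$$|K\setminus H|\le124\varepsilon v\qquad\text{and}\qquad|H\setminus K|\le2e^{-2L}$$

*for a fraction of at least $\exp(-(CL/\varepsilon)^{d/2})$ of $\mathcal F$. If $v\ge e^{-16L}$, then $H$ is convex.*

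**Proof.** Put $\eta=e^{-3L}v$, and define $\ell$ by $e^{-\ell}=\eta^3/5000$. Let $t=\varepsilon$ if $v\ge e^{-16L}$, and $t=\frac1{20}\log(1/v)$ otherwise. In both cases $\ell\le Cd$ and $\ell/t\le CL/\varepsilon$. So the number $N$ of Lemma 2.3 is at most $(CL/\varepsilon)^{d/2}$.

Let $\gamma=\varepsilon/d$. For $K\in\mathcal F$, let $K_{-1}$ and $K_j$, $j\ge0$, be the homothets of $K$ about $o_K$ with ratios $1/(1+\gamma)$ and $(1+2^j\gamma)/(1+\gamma)$. Then $K_0=K$, $|K_{-1}|\ge(1-\varepsilon)|K|$, and

$$\tfrac12(K_{-1}+K_j)=K_{j-1}\qquad(j\ge1).\tag{5}$$

Give $x\in R$ the *label* $F(x)=\min\{j\ge-1:x\in K_j\}$. All labels lie in a set of size $q$, with $2\le q\le Cd^2$. Choosing $K$ uniformly from $\mathcal F$ makes them random variables.

*Step 1: making most pairs of labels nearly independent.* We use the conditioning argument of Montanari [12] and of Raghavendra and Tan [14]. Let $Y_1,Y_2,\dots$ be independent uniform points of $R$. Let $h_i$ be the entropy of $F(Y_{i+1})$, given the points and the labels $F(Y_1),\dots,F(Y_i)$. Under the same conditioning, the mutual information of $F(Y_{i+1})$ and $F(Y_{i+2})$ is $h_i-h_{i+1}$. For some $i<n$ this is at most $(\log q)/n$. We take

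$$n=\lceil200Ne^{4\ell}v^{-2}\log q\rceil\le(CL/\varepsilon)^{d/2}.$$

Fix values of $Y_1,\dots,Y_i$ for which that bound holds. Their labels divide $\mathcal F$ into at most $q^n$ classes. By Markov's inequality, some class containing a fraction of at least $q^{-n}/2$ of $\mathcal F$ satisfies

$$\mathbb E_{x,y}\,I(x,y)\le\frac{v^2e^{-4\ell}}{100N}.\tag{6}$$

Here $x,y$ are independent and uniform in $R$, and $I(x,y)$ is the mutual information of $F(x)$ and $F(y)$ within the class. From now on $K$ is uniform in this class. It suffices to find a set $H$ that works with probability $1/2$. Put

$$\Omega=\{x\in R:\Pr(x\in K_{-1})\ge\eta\},\qquad Z=\{x\in R:\Pr(x\in K)\ge1-\eta\}.$$

By Fubini's theorem,

$$\mathbb E|K_{-1}\setminus\Omega|\le\eta,\qquad\mathbb E|Z\setminus K|\le\eta.\tag{7}$$

*Step 2: chords with ends in $\Omega$ have their midpoints in $Z$.* Let $m(x)$ and $M(x)$ be the least integers $j\ge0$ for which $\Pr(F(x)\le j)$ is at least $2/3$ and at least $1-\eta$, respectively. Thus $Z=\{M=0\}$. Attach to $x$ the five events

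$$F(x)=-1,\quad F(x)\ge m(x),\quad F(x)>m(x),\quad F(x)\ge M(x),\quad F(x)>M(x).$$

Let $\chi(x,y)$ be the sum of the $25$ squared covariances between an event at $x$ and an event at $y$. Call a chord *regular* if $\chi(x_i,x_j)\le(\eta/12)^2$ for all $i<j$. We claim that a regular chord with $x_0,x_4\in\Omega$ has $x_2\in Z$.

Suppose instead that $M:=M(x_2)\ge1$. Assume first that $m(x_1)\ge M$. By (5), the events $F(x_0)=-1$ and $F(x_1)\ge m(x_1)$ together imply $F(x_2)>M$. With $p=\Pr(F(x_0)=-1)$, regularity gives

$$p/3-\eta/12\le p\eta+\eta/12.$$

This is impossible, as $p\ge\eta$ and $\eta<1/6$. Hence $m(x_1)<M$, and in the same way $m(x_3)<M$.

Since $K_{M-1}$ is convex, the event $F(x_2)\ge M$ now implies $F(x_1)>m(x_1)$ or $F(x_3)>m(x_3)$. Its probability $p'$ therefore satisfies $p'\le2(p'/3+\eta/12)$, that is, $p'\le\eta/2$. But $p'>\eta$ by the definition of $M$. This proves the claim.

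*Step 3: almost all chords are regular.* Apply Lemma 2.3 to any convex body $Q\subseteq R$ with $|Q|\ge v/2$. Let $e_k(x)$ be the centered indicators of the five events, and put $u(x)=\sum_ke_k(x)\otimes e_k(x)$. Then $\chi(x,y)=\langle u(x),u(y)\rangle$. So $\chi$ is the kernel of a positive semidefinite operator $X$ of finite rank on $L^2(\mu)$.

Each squared covariance is at most $1/16$, and at most $I(x,y)/2$ by Pinsker's inequality. Hence $\chi\le2$ and $\chi^2\le25I$. With (6), the trace and Hilbert–Schmidt norm of $X$ satisfy

$$\operatorname{tr}X\le2,\qquad\|X\|_{HS}\le e^{-2\ell}/\sqrt N.$$

By (c), $T$ is the sum of an operator of norm at most $e^{-\ell}$ and one of Hilbert–Schmidt norm at most $e^\ell\sqrt N$. Therefore

$$\int\chi(x_i,x_j)\,d\Gamma=\operatorname{tr}(TX)\le3e^{-\ell}.$$

The irregular chords thus have measure at most $10\cdot3e^{-\ell}\cdot144/\eta^2\le\eta$. Combining Step 2 with (a) and (b), we obtain

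$$\mu(Z)\ge e^{-10t}\mu(\Omega)^4-2\eta.\tag{8}$$

*Step 4: choosing $H$.* Suppose that $v\ge e^{-16L}$. For each member $K$ of the class, (8) with $Q=K_{-1}$ gives

$$|K_{-1}\setminus Z|\le24\varepsilon v+4|K_{-1}\setminus\Omega|.$$

By (7), $\mathbb E|K\setminus Z|\le30\varepsilon v$. So at least half of the class satisfies both $|K\setminus Z|\le120\varepsilon v$ and $|Z\setminus K|\le4\eta$. Apply Lemma 2.4 to this half, with $\xi=e^{-2L}$. The resulting convex set has $|Z\setminus H|\le4\varepsilon v$, as required.

If $v<e^{-16L}$, take $Q=R$. By (7), $|Z|\le3v$, so (8) yields $|\Omega|^4\le5\sqrt v$ and hence $|\Omega|\le2e^{-2L}$. Since $\mathbb E|K\setminus\Omega|\le3\varepsilon v$, we may take $H=\Omega$. □

We can now approximate all targets by a short list of hypotheses.

**Proposition 2.6.** *Under (4), there is a family $\mathcal H$ of at most $\exp((CL/\varepsilon)^{d/2})$ subsets of $R$ with the following property. For every convex body $K\subseteq R$, some $H\in\mathcal H$ satisfies*

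$$|K\setminus H|\le500\varepsilon|K|\qquad\text{and}\qquad|H\setminus K|\le2e^{-L}|R\setminus K|.$$

*If $|K|\ge e^{-L}$, this $H$ can be taken convex.*

**Proof.** Consider the lattice $\sigma\mathbb Z^d$ with $\sigma=\rho\varepsilon/d^2$. It has at most $e^{Cd^3}$ points in $2dB$. Put $A=R\setminus K$. We construct a family for each of three cases.

*Case 1: $|K|\ge e^{-4d}$ and $|A|>\varepsilon$.* Let $P$ be the hull of the lattice points in $K$. Every point of the homothet of $K$ about $o_K$ with ratio $1-\varepsilon/d$ has distance at least $\rho\varepsilon/d$ from $\partial K$. Its lattice cube therefore lies in $K$. Hence $|P|\ge(1-\varepsilon)|K|\ge e^{-5d}$.

There are at most $\exp(e^{Cd^3})$ such polytopes, and their volumes fall into at most $Cd$ ranges $[v,2v]$. In each range, apply Lemma 2.5 repeatedly to the polytopes not yet approximated. This ends after at most $\exp((CL/\varepsilon)^{d/2})$ steps. A set approximating $P$ also serves for $K$, because $|A|>e^{-L}$. If $|K|\ge e^{-L}$, then $v\ge|K|/4\ge e^{-16L}$, so the set is convex.

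*Case 2: $|K|<e^{-4d}$.* Enlarge $K$ within $R$ to a convex body $K'$ with $|K'|=e^{-4d}$, and put $K''=K'-K'$. The Rogers–Shephard inequality [15] gives $|K''|\le4^d|K'|$.

Measure distances in the norm with unit ball $K''$. Every $x\in K''$ is within $1/4$ of a lattice point of $K''$, since $\frac78x+\frac18K''$ contains one. Let $\mathcal N$ be a maximal $1/4$-separated set of lattice points of $K''$. It has at most $9^d$ elements, and $K''\subseteq\mathcal N+\frac12K''$. Hence $K''\subseteq2\operatorname{conv}\mathcal N$.

For a lattice point $o\in K'$, the set $H=R\cap(o+2\operatorname{conv}\mathcal N)$ contains $K$, and $|H|\le8^de^{-4d}\le e^{-L}$. There are at most $\exp(Cd^39^d)$ such sets.

*Case 3: $|A|\le\varepsilon$.* If a point $x\in(1-\varepsilon/d)R$ is outside $K$, then half of the ball $x+(\varepsilon/d)B$ lies in $A$. So $H=(1-\varepsilon/d)R$ works whenever $|A|<\frac12(\varepsilon/d^2)^d$. Otherwise $b/2<|A|\le b$ for one of at most $Cd^2$ powers $b$ of two.

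Apply Lemma 2.3 with $Q=R$, $t=\varepsilon$ and $\ell=L$. Let $T$ be the operator for $i=0$, $j=2$. By (a), $0\le T1\le1$, and by (b), $\Gamma(x_0,x_4\in K)\ge1-18\varepsilon$. Therefore

$$|\{T1<1/2\}|\le36\varepsilon,\qquad\int T1_A\,d\mu\le18\varepsilon.$$

If $x_2\in A$, then $x_0\in A$ or $x_4\in A$. As $\Gamma$ is symmetric, it follows that $2T1_A\ge T1$ almost everywhere on $A$.

By (c), the image under $T$ of the ball of radius $\sqrt b$ in $L^2(\mu)$ is covered by at most $(1+2e^{2L})^N$ balls of radius $2e^{-L}\sqrt b$. Here $N\le(CL/\varepsilon)^{d/2}$. Let $f$ be the center of one that contains $T1_A$, and put

$$Z=\{T1\ge1/2\}\cap\{f<1/8\}.$$

On $Z\cap A$ we have $T1_A-f\ge1/8$. Hence

$$|Z\setminus K|\le256e^{-2L}b,\qquad|R\setminus Z|\le36\varepsilon+8\|f\|_1\le196\varepsilon.$$

Apply Lemma 2.4, with $\xi=e^{-L}b$, to all targets sharing $b$ and $f$. This gives one convex set $H$ with $|R\setminus H|\le452\varepsilon$ and with $|H\setminus K|\le2e^{-L}|A|$ for each of them. □

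**Theorem 2.7.** *For every convex body $R\subseteq\mathbb R^d$ and all $\varepsilon,\delta\in(0,1/2]$ there is a learner with the following property. For every target $K$ and every distribution $D^-$, with probability at least $1-\delta$, it returns an $\varepsilon$-good hypothesis after at most*

$$\left(\frac{C\Lambda}\varepsilon\right)^{(d+1)/2}\log\frac2\delta$$

*examples, where $\Lambda=\min\{d,\log(\kappa/\varepsilon)\}$. There is also such a learner whose hypotheses are always convex, with $\Lambda=\min\{d,\log(\kappa/(\varepsilon|K|))\}$. Neither learner is given $\kappa$ or $|K|$.*

**Proof.** We select from the lists by the usual Occam argument [2]. Put $\varepsilon'=\varepsilon/2000$. Go through the integers $L$ with $\log(1/\varepsilon')\le L\le d$ in increasing order, and let $\mathcal H_L$ be the family of Proposition 2.6 for $\varepsilon'$ and $L$.

In stage $L$, draw $\lceil12\varepsilon^{-1}\log(8d\,\#\mathcal H_L/\delta)\rceil$ examples of each sign. If some $H\in\mathcal H_L$ has both empirical errors at most $\varepsilon/2$, return it. If no stage returns a hypothesis, draw $\lceil\log_2(2/\delta)\rceil$ blocks of $\lceil(Cd/\varepsilon)^{(d+1)/2}\rceil$ positive examples and return their convex hull.

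By Chernoff's bounds, the following holds in all stages with probability at least $1-\delta/2$. Every error above $\varepsilon$ has empirical value above $\varepsilon/2$, and every error of at most $\varepsilon/4$ has empirical value at most $\varepsilon/2$. By Lemma 2.1, the hull of each block is $\varepsilon$-good with probability at least $1/2$. So the output is $\varepsilon$-good with probability at least $1-\delta$.

Let $L^*=\lceil\log(\kappa/\varepsilon')\rceil$. If $L^*\le d$, some member of $\mathcal H_{L^*}$ has both errors at most $\varepsilon/4$, and on the same event the learner stops by stage $L^*$. If $L^*>d$, then $d\le C\Lambda$, so the final blocks fit within the claimed bound. In either case, the stages use at most

$$Cd\,\varepsilon^{-1}(C\Lambda/\varepsilon)^{d/2}\log(2/\delta)$$

examples. If there is any stage at all, then $1/\varepsilon\le e^d$, so the leading factor can be absorbed into $C$.

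For the second learner, keep only the convex members of each $\mathcal H_L$ and use $L^*=\lceil\log(\kappa/(\varepsilon'|K|))\rceil$. □

## 3. Remarks

For fixed $\delta$, the first bound of Theorem 2.7 is optimal in $d$, $\varepsilon$ and $\kappa$ simultaneously, apart from the value of $C$. The second is optimal for targets filling half of $R$. To prove this we remove random caps from a ball. Such bodies go back to Nazarov [13] and were used for lower bounds in learning in [9]; see also [11].

**Theorem 3.1.** *Let $R$ be a ball, $0<\varepsilon\le10^{-6}$, $1\le\kappa\le\infty$ and $\Lambda=\min\{d,\log(\kappa/\varepsilon)\}$. Suppose that, for every target with $|K|\ge1/2$ and every $D^-$ with parameter at most $\kappa$, a learner returns an $\varepsilon$-good set within $n$ examples with probability at least $3/4$. Then*

$$n\ge(c\Lambda/\varepsilon)^{(d+1)/2}.$$

**Proof.** Let $V$ denote volume divided by $\operatorname{vol}(B)$. Put $h=32\varepsilon/\Lambda\le16\varepsilon$ and $w=16\varepsilon/d\le h/2$. The shell $S=\{1-w\le\|x\|\le1\}$ has $V(S)\ge8\varepsilon$. For a unit vector $u$, define a cap and a *plug* inside it by

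$$E(u)=\{x\in B:x\cdot u>1-h\},\qquad P(u)=\{x\in S:x\cdot u>(1-h+w)\|x\|\}.$$

Let $\nu(h)$ be the fraction of the unit sphere lying in $E(u)$. Since the cap fits into a ball of radius $\sqrt{2h}$, we have $\nu(h)\le(2h)^{(d-1)/2}$. For a suitable constant $b_d$,

$$V(E)=b_d\int_0^h(2y-y^2)^{\frac{d-1}2}dy,\qquad\nu(h)=\frac{d-1}d\,b_d\int_0^h(2y-y^2)^{\frac{d-3}2}dy.$$

These formulas give $V(E)\le4h\nu(h)\le\varepsilon$ and

$$\nu(h-w)\ge\tfrac12(1-w/h)^{(d-1)/2}\nu(h)\ge\tfrac12e^{-\Lambda/2}\nu(h).$$

As $V(P)=V(S)\nu(h-w)$ and $\Lambda\ge2$, it follows that

$$\frac{V(P)}{V(E)}\ge\vartheta:=\frac{e^{-\Lambda/2}}{16}\ge\frac{10\varepsilon}\kappa.\tag{9}$$

Let $M=\lceil\frac12(8h)^{-(d-1)/2}\rceil$. Choose independent uniform unit vectors $u_1,\dots,u_M$, conditioned on $u_i\cdot u_j\le1-4h$ for $i\ne j$. Given the others, $u_i$ is uniform on a set covering at least half of the sphere, since $(M-1)\nu(4h)\le1/2$. The caps $E(u_i)$ are disjoint and have total volume at most $4h$. The target is

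$$K=B\setminus\bigcup_iE(u_i).$$

Let $R\supseteq B$ be the concentric ball for which the caps make up the fraction $\min\{1,10\varepsilon/\vartheta\}$ of $R\setminus K$. Its radius does not depend on the $u_i$, so rescaling gives any prescribed ball. We have $V(R\setminus K)\le2/5$, whence $|K|\ge1/2$.

By (9), the plugs make up a fraction of at least $10\varepsilon/\kappa$ of $R\setminus K$. If this fraction is at least $10\varepsilon$, let $D^-$ be uniform. Otherwise, spread mass $10\varepsilon$ uniformly over the plugs and the remaining mass uniformly over the rest of $R\setminus K$. In both cases the parameter of $D^-$ is at most $\kappa$, the plugs carry mass at least $10\varepsilon$, and each cap carries mass at most $20\varepsilon/(\vartheta M)$.

Suppose that $n<(c\Lambda/\varepsilon)^{(d+1)/2}$. Since $\varepsilon\le dh$ and $\vartheta\ge e^{-d/2}/16$, for small enough $c$ we have

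$$n\Big(2V(E)+\frac{20\varepsilon}{\vartheta M}\Big)\le n(Ch)^{(d+1)/2}\le\frac1{10}.\tag{10}$$

Let the learner read from two lists of $n$ examples, one of each sign, and call its output $H$. We take the output to be empty if it does not finish within $n$ examples.

For each $i$, consider a modified run. The positive list is drawn from $K^{(i)}=K\cup E(u_i)$, and negative examples in $E(u_i)$ are replaced by a fixed point. Given the other vectors, both $K^{(i)}$ and the output $H_i$ of this run are independent of $u_i$. By (10), the runs can be coupled so that $\Pr(H\ne H_i)\le1/10$.

If $H$ is $\varepsilon$-good and $H=H_i$, then $V(K^{(i)}\setminus H_i)\le2\varepsilon$. Averaging the uniform distribution on $P(u)$ over the whole sphere gives the uniform distribution on $S$. So whenever $V(K^{(i)}\setminus H_i)\le2\varepsilon$, averaging over $u_i$ yields

$$\mathbb E_{u_i}\frac{V(P(u_i)\setminus H_i)}{V(P)}\le\frac{2V(K^{(i)}\setminus H_i)}{V(S)}\le\frac12.$$

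Writing $\mathcal S$ for the event that $H$ is $\varepsilon$-good, we conclude that

$$\mathbb E\left[1_{\mathcal S}\cdot\frac1M\sum_i\frac{V(P(u_i)\setminus H)}{V(P)}\right]\le\frac12+\frac1{10}.$$

On $\mathcal S$, the average inside is at least $9/10$, because the plugs carry mass at least $10\varepsilon$. Thus $\Pr(\mathcal S)\le2/3$, a contradiction. □

With $\kappa=\infty$, the theorem shows that no algorithm improves on the convex hull by more than a factor $C^d$ against arbitrary $D^-$. Since the hull ignores negative examples, it needs $(cd/\varepsilon)^{(d+1)/2}$ examples in the worst case even when $D^-$ is uniform. In that case, which is the one singled out in [8], the optimum is

$$\left(\frac{\Theta(\min\{d,\log(1/\varepsilon)\})}{\varepsilon}\right)^{(d+1)/2}.$$

Our results concern the number of examples. For $\varepsilon<e^{-d}$ our learners just take the convex hull, but for larger $\varepsilon$ they search through long lists, and we claim no comparable bound on the running time. Our proof also leaves undecided whether the dependence on $|K|$ can be removed from Theorem 2.7 when the hypothesis must be convex.
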